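# Order barriers for multiscale approximations of differential Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The localized orthogonal decomposition (LOD) approximates differential Riccati equations with rough diffusion coefficients to almost second order in the coarse mesh size $H$. We determine how far this can be improved when the adjoint of the output operator maps into $H^2\cap H^1_0$ and there is no terminal cost. Errors are measured in the $L^2$ operator norm at a fixed positive time, meshes are quasi-uniform, and fine-scale problems are solved exactly. We prove that the worst-case order of LOD is at most three, for every polynomial degree and patch size. We then allow, on each element, $m$ arbitrary functions together with all solutions of a homogeneous equation $p(\mathcal A)v=0$ of degree at most $m$. In dimension $d=2,3$, with coefficients between $\alpha\le 1/4$ and $1$, finitely many outputs, $m\ge 2(d+1)$ and small $H$, the best worst-case error is $\min\{1,H^2/\alpha\}^2e^{-\Theta(\sqrt m)}$, up to constant factors. Thus no fixed $m$ gives an order above four, or convergence that is uniform in the contrast. The orders three and four are attained by the non-localized LOD space and by an enlargement of at most twice its dimension.

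## 1. Introduction

The linear quadratic regulator (LQR) problem asks for the input $u$ that minimizes $\int_0^T \|y\|^2+\|u\|^2\,\mathrm dt$, where the state $x$ and the output $y$ obey
$$\dot x=\mathcal Ax+\mathcal Bu,\qquad y=\mathcal Cx .$$
The minimizer is the feedback $u(t)=-\mathcal B^*X(T-t)x(t)$, where $X$ solves the differential Riccati equation (DRE)
$$\dot X=\mathcal A^*X+X\mathcal A+\mathcal C^*\mathcal C-X\mathcal B\mathcal B^*X,\qquad X(0)=0. \tag{1.1}$$

We are interested in $\mathcal A=\nabla\cdot\kappa\nabla$, where $\alpha I\le\kappa\le I$ and $\kappa$ may oscillate on arbitrarily fine scales. Målqvist, Persson and Stillfjord [14] discretized (1.1) by the localized orthogonal decomposition (LOD) of [15]. They proved convergence of order $H^2\log H^{-1}$ in the $L^2$ operator norm, with a constant that depends on the bounds of $\kappa$ but not on its oscillations. This is the rate obtained by Kroller and Kunisch [10] for finite elements and smooth coefficients. The same spatial order appears in the recent fully discrete analysis [5].

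If $\mathcal C$ is merely bounded, the exponent two cannot be raised. For $\mathcal B=0$ and $\mathcal C=I$, the $N$th eigenvalue of $X(t)$ is of order $N^{-2/d}$, so no operator of rank $O(H^{-d})$ does better than $H^2$.

For smooth outputs, however, one might expect any order to be attainable. High orders are known for Riccati equations with smooth coefficients [3], and for elliptic equations with rough coefficients and smooth sources [13]. The latter construction loses accuracy for the wave equation [11], but additional corrections restore arbitrary orders for parabolic equations with well-prepared data [9]. The classical negative result of Babuška and Osborn [2] concerns polynomial finite elements. We are not aware of earlier order barriers for Riccati equations that apply to spaces adapted to $\kappa$.

Our main result is that there is such a barrier, at order four. We assume that $\mathcal C\neq0$ and that $\mathcal C^*$ maps into $H^2\cap H^1_0$. We measure a space by its *local complexity* $m$, which is roughly the number of functions it uses on each element, not counting local solutions of homogeneous equations. The spaces may depend on $\kappa$, $\mathcal B$, $\mathcal C$ and $t$ in any way. Let $\mathcal E$ be the smallest error in $X(t)$ that such a space permits, in the worst case over $\kappa$. For $d=2,3$, fixed $t>0$, finitely many outputs, $m\ge2(d+1)$, $\alpha\le1/4$ and small $H$, we prove that
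$$c\,e^{-C\sqrt m}\min\Big\{1,\frac{H^2}{\alpha}\Big\}^2\le\mathcal E\le C\,e^{-c\sqrt m}\min\Big\{1,\frac{H^2}{\alpha}\Big\}^2. \tag{1.2}$$

An order above four therefore requires $m\gtrsim\log^2H^{-1}$. We show that this is already so for one fixed scalar coefficient with the values $1/2$ and $1$. The cause is that a smooth function does not satisfy the flux conditions at material interfaces. It generates initial layers at all of them, and the operator norm detects these layers at every later time.

For LOD itself, of any polynomial degree, we prove a stronger barrier at order three. We also show that both orders are attained by Galerkin methods whose non-localized spaces do not depend on $\mathcal B$ or $\mathcal C$.

Section 2 fixes the assumptions, and Section 3 introduces the approximation spaces. The two barriers are proved in Section 4 and the matching upper bounds in Section 5. Extensions and limitations are discussed in Section 6.

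## 2. Setting

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded polyhedral Lipschitz domain, let $V=H^1_0(\Omega)$, and let $U$ and $Z$ be separable real Hilbert spaces. The inner product and norm of $L^2=L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. We use the same symbols on $U$ and $Z$, and for the corresponding operator norms.

For $0<\alpha\le1$, let $\mathcal K_\alpha$ be the set of measurable symmetric matrix fields with $\alpha I\le\kappa\le I$. Given $\kappa\in\mathcal K_\alpha$, let $A=-\mathcal A$ be the positive self-adjoint operator associated with $a(u,v)=\int\kappa\nabla u\cdot\nabla v$ on $V$. We set
$$E(t)=e^{-tA},\qquad |v|_k=\|A^{k/2}v\|.$$
The weighting operators of [14] are taken to be positive and are absorbed into $\mathcal B$ and $\mathcal C$.

**Assumption 2.1.** We have $\mathcal B\in\mathcal L(U,L^2)$, $0\ne\mathcal C\in\mathcal L(L^2,Z)$, $\mathcal C^*\in\mathcal L(Z,H^2\cap H_0^1)$ and $X(0)=0$.

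This assumption holds throughout. We fix a unit vector $z_0\in Z$ such that $\xi:=\mathcal C^*z_0\neq0$.

The positive constants $c$ and $C$ may depend on $\Omega$, $T$, $\mathcal B$, $\mathcal C$, $z_0$ and the mesh parameter $\gamma$ introduced below. In Section 4 and Theorem 5.3 they may also depend on the fixed time $t$. They never depend on $\kappa$, $\alpha$, $H$ or $m$.

We use the following standard facts [12, Chapter 1]. Let $u$, $x$, $y$ be the optimal input, state and output for the horizon $t$ and the initial state $f$. Then
$$(X(t)f,f)=\int_0^t\|y\|^2+\|u\|^2\,\mathrm ds,\qquad X(t)f=\int_0^tE(s)\mathcal C^*y(s)\,\mathrm ds. \tag{2.1}$$
Moreover, $X(t)$ is self-adjoint and nondecreasing in $t$, it satisfies $0\le X(t)\le T\|\mathcal C\|^2$, and
$$X(t)=\int_0^tE(t-s)\big(\mathcal C^*\mathcal C-X(s)\mathcal B\mathcal B^*X(s)\big)E(t-s)\,\mathrm ds. \tag{2.2}$$

**Lemma 2.2.** *For $0<s\le t\le T$ and $f\in L^2$,*
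$$\|y(s)\|+s^{1/2}\|\dot y(s)\|+|X(t)f|_3\le C\|f\| .$$
*If $f\in V$, then $g=\mathcal C^*\mathcal Cf-AX(t)f$ satisfies*
$$|g|_1+t^{1/2}|g|_2\le C(\|f\|+|f|_1),\qquad (g,f)\ge\tfrac12\|\mathcal Cf\|^2 .$$

*Proof.* The feedback formula and Grönwall's lemma give $\|x(s)\|+\|u(s)\|\le C\|f\|$. Since $|E(s)v|_1\le s^{-1/2}\|v\|$, variation of constants gives $|x(s)|_1\le|E(s)f|_1+C\|f\|$. We test the state equation with $\mathcal C^*z$ and use $|\mathcal C^*z|_1\le C\|z\|$ to get
$$\|\dot y(s)\|\le C\big(|E(s)f|_1+\|f\|\big).$$
For every $f\in L^2$, integration by parts in (2.1) shows that
$$g=E(t)\mathcal C^*y(t)-\int_0^tE(s)\mathcal C^*\dot y(s)\,\mathrm ds .$$
The remaining norm bounds follow, because $|E(s)\mathcal C^*z|_1+s^{1/2}|E(s)\mathcal C^*z|_2\le C\|z\|$.

For $f\in\mathcal D(A)$, the monotonicity of $X$ and (1.1) give
$$0\le\tfrac{\mathrm d}{\mathrm dt}(X(t)f,f)\le\|\mathcal Cf\|^2-2(AX(t)f,f).$$
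Since $AX(t)$ is bounded, the right-hand side is nonnegative for all $f\in L^2$. This is the last claim. ∎

## 3. Spatial discretization

Let $\mathcal T_H$, $H\le1$, be a conforming triangulation of $\Omega$. Each element $K$ is regarded as an open set, has diameter at most $H$, and contains a ball of radius $\gamma H$. We let $V_H\subset V$ be the space of continuous piecewise affine functions, and write
$$\ell=\min\{1,H/\sqrt\alpha\}.$$
All fine-scale problems are solved exactly. In the notation of [14], we take $V_h=V$.

### 3.1. Local complexity

Let $p(\lambda)=\sum_{i=0}^qp_i\lambda^i$ be a nonzero real polynomial. We denote by $\mathcal N_K(p)$ the space of solutions of $p(A)v=0$ in $K$, with no boundary conditions. Precisely, $v\in L^2(K)$ belongs to $\mathcal N_K(p)$ if there are $v_0=v,v_1,\dots,v_q\in H^1_{\rm loc}(K)$ such that $v_{i+1}=-\nabla\cdot\kappa\nabla v_i$ and $\sum p_iv_i=0$.

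**Definition 3.1.** A subspace $\mathcal V\subset L^2$ has *local complexity at most $m$* if, for every $K\in\mathcal T_H$, there are a space $W_K\subset L^2(K)$ of dimension at most $m$ and a nonzero real polynomial $p_K$ of degree at most $m$ such that
$$v|_K\in W_K+\mathcal N_K(p_K)\qquad\text{for all }v\in\mathcal V .$$
We let $\mathcal E_m(\kappa,t)$ be the infimum of $\|X(t)-Y\|$ over all $Y\in\mathcal L(L^2)$ whose range has local complexity at most $m$.

The quantity in (1.2) is $\mathcal E=\sup_{\kappa\in\mathcal K_\alpha}\mathcal E_m(\kappa,t)$.

The choice $p_K=1$ covers every space in which at most $m$ basis functions are nonzero on each element. Examples are finite elements of any fixed degree, and the multiscale and generalized finite elements of [1, 4, 7] with a fixed number of local functions. Adding $r$ arbitrary global functions to a space raises its local complexity by at most $r$.

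### 3.2. Localized orthogonal decomposition

For a space $W$ of distributions on $\Omega$, let $\mathcal V(\kappa,W)$ consist of the elementwise $H^1$ functions $v$ for which there is a $\rho\in W$ with
$$-\nabla\cdot\kappa\nabla v=\rho\quad\text{in every }K\in\mathcal T_H .$$

For every patch size, the LOD space of [14] lies in $\mathcal V(\kappa,W)$, with $W$ the discontinuous piecewise affine functions. Indeed, let $\phi\in H_0^1(K)$ be $L^2$-orthogonal to the affine functions. Its weighted Clément interpolant vanishes, so $\phi$ is a test function in each corrector problem whose patch contains $K$. Summing these problems gives $a(v,\phi)=0$ for all $v$ in the LOD space. Hence $\nabla\cdot\kappa\nabla v$ is affine in $K$. Higher-order LOD in the sense of [13] corresponds to piecewise polynomials of higher degree.

The kernel of the weighted Clément interpolant is $V\cap V_H^\perp$. The non-localized LOD space is therefore the first of the two spaces
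$$V^{(1)}=A^{-1}V_H,\qquad V^{(2)}=A^{-1}V_H+A^{-2}V_H. \tag{3.1}$$
Iterated solves of this kind appear in [9, 18].

Let $A_K$ be the Dirichlet realization of $-\nabla\cdot\kappa\nabla$ on $K$. For $\rho\in L^2$ we have $(A^{-i}\rho)|_K-A_K^{-i}(\rho|_K)\in\mathcal N_K(\lambda^i)$. Suppose that $W$ is a piecewise polynomial space with $r$ degrees of freedom per element. Then $A^{-1}W+\dots+A^{-j}W$ has local complexity at most $jr$, and in the same way $\mathcal V(\kappa,W)$ has local complexity at most $r$. In particular, the local complexity of $V^{(2)}$ is at most $2(d+1)$.

## 4. Lower error bounds

Fix $t\in(0,T]$. For the fourth-order barrier, we construct an initial state $\psi$ that is orthogonal to the approximation space but has a large optimal cost. If the range of $Y$ is orthogonal to $\psi$, then
$$\|X(t)-Y\|\,\|\psi\|^2\ge(X(t)\psi,\psi). \tag{4.1}$$
Points are written $x=(x',x_d)$. For $d=1$, the variable $x'$ and the integrals over it are omitted, and the cutoff $\zeta$ below equals $1$.

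### 4.1. Preliminaries

The first lemma removes the nonlinear term from the problem.

**Lemma 4.1.** *For $\psi\in L^2$ and $\mu>0$,*
$$|(\mu(\mu+A)^{-1}\xi,\psi)|\le C\mu^{1/2}(X(t)\psi,\psi)^{1/2}+C\mu^{-1}\|\psi\| .$$

*Proof.* Let $u$ and $y$ be optimal for the initial state $\psi$. Then
$$\mathcal CE(s)\psi=y(s)-\int_0^s\mathcal CE(s-r)\mathcal Bu(r)\,\mathrm dr,$$
so (2.1) gives $\int_0^t\|\mathcal CE(s)\psi\|^2\,\mathrm ds\le C(X(t)\psi,\psi)$. The inner product to be estimated equals $\int_0^\infty\mu e^{-\mu s}(z_0,\mathcal CE(s)\psi)\,\mathrm ds$. On $(0,t)$ we use the Cauchy–Schwarz inequality. The rest is at most $e^{-\mu t}\|\xi\|\|\psi\|\le C\mu^{-1}\|\psi\|$. ∎

Next, we show that a thin slab carries many almost one-dimensional functions that are orthogonal to all local solutions. The proof uses Ehrenpreis's cutoff functions, see [6, Chapter 1], and a one-dimensional case of Hörmander's inequality for compactly supported functions.

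**Lemma 4.2.** *Let $m\ge1$, $0<\tau\le m^{-3}$ and $w=\tau\epsilon$. Let $\Sigma\subset\mathbb R^{d-1}$ be an open cube of side $\epsilon$, and put $D=\Sigma\times(0,w)$. There is a function $\zeta\in C_c^\infty(\Sigma)$, with $0\le\zeta\le1$ and $\int\zeta\ge(\epsilon/2)^{d-1}$, that has the following property.*

*For every nonzero real polynomial $p$ of degree at most $m$, there are a closed subspace $S\subset L^2(0,w)$ of codimension at most $2m$ and a linear map $\Psi\colon S\to L^2(D)$ such that $\Psi\eta$ is orthogonal to all $v\in L^2(D)$ with $p(-\alpha\Delta)v=0$, and*
$$\|\Psi\eta-\zeta\otimes\eta\|_{L^2(D)}\le C\tau\epsilon^{(d-1)/2}\|\eta\|_{L^2(0,w)} .$$

*Proof.* In each variable, convolve the indicator of the centered interval of length $3\epsilon/4$ with $2m$ mollifiers of radius $\epsilon/(20m)$. The product $\zeta$ of these functions has the stated size, and
$$\|(\Delta')^r\zeta\|_\infty\le(Cm/\epsilon)^{2r}\qquad\text{for }r\le m,$$
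where $\Delta'$ is the Laplacian in $x'$.

Up to a nonzero real factor, $p(-\alpha\Delta)=\prod_{i=1}^q(L_i+\Delta')$, where $q\le m$, $L_i=\partial_d^2-z_i$ and $z_i\in\mathbb C$. Let $L=\prod L_i$, which is a real operator, and let $S=L\,H_0^{2q}(0,w)$. A function $\eta$ lies in $S$ exactly when the solution of $L\varphi=\eta$ with zero Cauchy data at $0$ also has zero Cauchy data at $w$. These are $2q$ continuous linear conditions. Define
$$\Psi(L\varphi)=\prod_{i=1}^q(L_i+\Delta')(\zeta\otimes\varphi).$$
The orthogonality holds because $\zeta\otimes\varphi\in H_0^{2q}(D)$.

For $\varphi\in H^1_0(0,w)$ and $z\in\mathbb C$ we have $\|\varphi\|\le w\|\varphi'-z\varphi\|$. This follows by variation of constants, starting from $0$ if $\operatorname{Re}z\le0$ and from $w$ otherwise. Each $L_i$ is a product of two such first-order factors. Omitting $r$ of the operators $L_i$ from $L\varphi$ therefore leaves a function of norm at most $w^{2r}\|L\varphi\|$. Expanding the product, we obtain
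$$\|\Psi\eta-\zeta\otimes\eta\|\le\big((1+Cm^2\tau^2)^m-1\big)\epsilon^{(d-1)/2}\|\eta\| .$$
The claim follows, since $m^3\tau^2\le\tau\le1$. ∎

The layers will have exponential profiles. We space their decay rates geometrically, as in Newman's rational approximation of $|x|$ [17].

**Lemma 4.3.** *Let $n\ge1$ and $0<w\le\epsilon/2$. For $i=1,\dots,n$, put*
$$k_i=\frac{7\sqrt n}{w}\,e^{i/\sqrt n},\qquad h_i(r)=\sqrt{2k_i}\,\big(e^{-k_ir}-e^{-k_i(\epsilon-r)}\big).$$
*If $P$ is the orthogonal projection onto a closed subspace of $L^2(0,w)$ of codimension less than $n$, then $\sum_i\|Ph_i\|^2\ge e^{-10\sqrt n}$.*

*Proof.* In $L^2(0,\infty)$, the functions $\tilde h_i=\sqrt{2k_i}e^{-k_ir}$ have the Gram matrix with entries $\operatorname{sech}\frac{i-j}{2\sqrt n}$. We use $\operatorname{sech}(s/2)=\int_{\mathbb R}e^{\mathrm is\lambda}\operatorname{sech}(\pi\lambda)\,\mathrm d\lambda$ and keep only $|\lambda|\le\pi\sqrt n$. For a unit vector $b\in\mathbb R^n$, this gives
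$$\Big\|\sum b_j\tilde h_j\Big\|^2=\int_{\mathbb R}\Big|\sum b_je^{\mathrm ij\lambda/\sqrt n}\Big|^2\operatorname{sech}(\pi\lambda)\,\mathrm d\lambda\ge2\pi e^{-\pi^2\sqrt n}\ge4e^{-10\sqrt n}.$$
After extension of $h_i$ by zero beyond $w$, we have $\|h_i-\tilde h_i\|\le2e^{-7\sqrt n}$. Since $2\sqrt ne^{-2\sqrt n}\le1$, it follows that $\|\sum b_ih_i\|\ge e^{-5\sqrt n}$.

Some unit vector $b$ places $\sum b_ih_i$ in the range of $P$. Applying the Cauchy–Schwarz inequality to $\sum b_iPh_i$ completes the proof. ∎

We now describe the coefficients. Let $\epsilon$ be the power of two in $(\gamma H/4,\gamma H/2]$. Let $\iota_\epsilon$ be the $2\epsilon$-periodic function that equals $0$ on $(0,\epsilon)$ and $1$ on $(\epsilon,2\epsilon)$. We consider laminates
$$\kappa(x)=\alpha I+\iota(x_d)M, \tag{4.2}$$
where $\iota$ is measurable with values in $\{0,1\}$, and $M$ is a constant symmetric matrix with $0\le M\le(1-\alpha)I$ and $M_{dd}=\alpha$. Then $\kappa\in\mathcal K_\alpha$, and $\nu=Me_d/\sqrt\alpha$ satisfies $|\nu|\le1$ and $\nu_d=\sqrt\alpha$.

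We suppose that a cutoff $\chi\in C_c^\infty(\Omega)$ and a number $\Lambda\ge1$ satisfy
$$0\le\chi\le1,\qquad\|\nabla\chi\|_\infty\le\Lambda,\qquad\iota(x_d)=\iota_\epsilon(x_d)\ \text{ on }\operatorname{supp}\chi, \tag{4.3}$$
and we put $g=\chi\,\nu\cdot\nabla\xi\in V$.

**Lemma 4.4.** *Let $k\epsilon\ge1$, $\mu=\alpha k^2$ and $v=\mu(\mu+A)^{-1}\xi-\xi$. There is a $2\epsilon$-periodic function $\theta=\theta(x_d)$ such that*
$$|\theta|\le\mu^{-1/2},\qquad\|\chi v-g\theta\|\le C\Lambda\mu^{-1}.$$
*On $(0,\epsilon)$ it has the form $\theta(r)=-\theta_1(e^{-kr}-e^{-k(\epsilon-r)})$, with $\theta_1\ge c\mu^{-1/2}$.*

*Proof.* Let $\tilde k=k/\sqrt2$ and $\theta_0=\mu^{-1/2}\big(\coth\frac{k\epsilon}2+\sqrt2\coth\frac{\tilde k\epsilon}2\big)^{-1}$. Define
$$\theta(r)=\theta_0\frac{\sinh k(r-\epsilon/2)}{\sinh(k\epsilon/2)}\ \text{ on }(0,\epsilon),\qquad\theta(r)=-\theta_0\frac{\sinh\tilde k(r-3\epsilon/2)}{\sinh(\tilde k\epsilon/2)}\ \text{ on }(\epsilon,2\epsilon).$$
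This has the stated form, with $\theta_1=\theta_0/(1-e^{-k\epsilon})$. By the choice of $\theta_0$, both $\theta$ and the flux
$$J=\alpha(1+\iota_\epsilon)\theta'+\sqrt\alpha\,\iota_\epsilon$$
are continuous. Furthermore, $J'=\mu\theta$, $|\theta|\le\mu^{-1/2}$, $|\theta'|\le\alpha^{-1/2}$ and $|J|\le3$.

Let $a_\mu(\cdot,\cdot)=a(\cdot,\cdot)+\mu(\cdot,\cdot)$, with norm $\|\cdot\|_\mu$. For $\phi\in V$, we write $\simeq$ for equality up to terms bounded by $C\Lambda\mu^{-1/2}\|\phi\|_\mu$. This includes all terms bounded by $C\Lambda\|\phi\|$.

We have $a_\mu(v,\phi)=-a(\xi,\phi)$, and hence $\|v\|_\mu\le C$. It follows that
$$a_\mu(\chi v,\phi)=a_\mu(v,\chi\phi)+\int v\,\kappa\nabla\chi\cdot\nabla\phi-\int\phi\,\kappa\nabla v\cdot\nabla\chi\simeq-a(\xi,\chi\phi).$$
Since $\xi\in H^2$ and $\iota$ depends only on $x_d$, we may integrate by parts in the $\alpha I$ part of $a(\xi,\chi\phi)$ and in all its tangential terms. What remains involves $(M\nabla\xi)_d=\sqrt\alpha\,\nu\cdot\nabla\xi$, and so
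$$a_\mu(\chi v,\phi)\simeq-\sqrt\alpha\int\iota\, g\,\partial_d\phi .$$

On the other hand,
$$a_\mu(g\theta,\phi)=\mu(g\theta,\phi)+\int g\,(J-\sqrt\alpha\,\iota)\,\partial_d\phi+\int\theta\,\kappa\nabla g\cdot\nabla\phi+\int\sqrt\alpha\,\iota\,\theta' g\,\nu'\cdot\nabla'\phi ,$$
where $\nu=(\nu',\nu_d)$. Note that $\|\nabla g\|\le C\Lambda$. The third term is $\simeq0$ by the bound on $\theta$. The fourth is $\simeq0$ after a tangential integration by parts, by the bound on $\theta'$. Finally, $\int gJ\,\partial_d\phi\simeq-\mu(g\theta,\phi)$ because $J'=\mu\theta$.

Thus $a_\mu(\chi v-g\theta,\phi)\simeq0$. The choice $\phi=\chi v-g\theta$ gives $\|\phi\|_\mu\le C\Lambda\mu^{-1/2}$, which implies the claim. ∎

### 4.2. The fourth-order barrier

**Proposition 4.5.** *Let $H\le\sqrt\alpha$, and let $\kappa$, $\chi$ and $\Lambda$ satisfy (4.2) and (4.3). Let $\omega\subset\Omega$ be an open set such that $\|\nu\cdot\nabla\xi\|_{L^2(\omega)}\ge\Lambda^{-1}$ and such that $\chi=1$ on all elements that meet $\omega$. If $\Lambda H$ is smaller than a suitable constant, then for every $m\ge1$ and every space $\mathcal V$ of local complexity at most $m$ there is a nonzero $\psi\perp\mathcal V$ with*
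$$(X(t)\psi,\psi)\ge c\,\Lambda^{-22}e^{-92\sqrt{3m+2}}\,\ell^4\,\|\psi\|^2 .$$

*Proof.* Put
$$n=3m+2,\qquad\tau=c_*\Lambda^{-4}e^{-14\sqrt n},\qquad w=\tau\epsilon,$$
where $c_*\le1/2$ is fixed at the end. Then $m^3\tau\le1$. All sums over $K$ below run over the elements that meet $\omega$.

*Step 1: local test functions.* By the choice of $\epsilon$, each $K$ contains a cube $\Sigma_K\times(r_K,r_K+\epsilon)$ of side $\epsilon$ with $r_K\in2\epsilon\mathbb Z$. We have $\kappa=\alpha I$ in this cube, so the functions in $\mathcal N_K(p_K)$ solve $p_K(-\alpha\Delta)v=0$ there.

Apply Lemma 4.2 in the slab $D_K=\Sigma_K\times(r_K,r_K+w)$, with the local coordinate $x_d-r_K$. Denote the resulting cutoff and map by $\zeta_K$ and $\Psi_K$. Restrict $\Psi_K$ to those $\eta$ for which $\Psi_K\eta$, extended by zero, is also orthogonal to $W_K$ and to $\xi$. These $\eta$ form a closed subspace of $L^2(0,w)$ of codimension at most $3m+1<n$. Let $P_K$ be the orthogonal projection onto it.

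*Step 2: choice of the decay rate.* Let
$$g_K=\int_{\Sigma_K}g(x',r_K)\zeta_K\,\mathrm dx'\Big/\int_{\Sigma_K}\zeta_K\,\mathrm dx' .$$
The scaled trace and Poincaré inequalities give $\|g-g_K\|_{L^2(K)}\le CH\|\xi\|_{H^2(K)}$. Therefore
$$\Lambda^{-1}\le\|g\|_{L^2(\omega)}\le C\Big(\epsilon^d\sum_K g_K^2\Big)^{1/2}+CH,$$
and so $\epsilon^d\sum_K g_K^2\ge c\Lambda^{-2}$ when $\Lambda H$ is small. By Lemma 4.3 and averaging over $i$, there is an index $i$ for which
$$\Theta^2:=\epsilon^d\sum_Kg_K^2\|P_Kh_i\|^2\ge c\Lambda^{-2}n^{-1}e^{-10\sqrt n}\ge c\Lambda^{-2}e^{-12\sqrt n}. \tag{4.4}$$
Fix this $i$, and let $k=k_i$ and $\mu=\alpha k^2$. Since $\ell=H/\sqrt\alpha\le1$, we have
$$\frac7\tau\le k\epsilon\le\frac{7e^{2\sqrt n}}{\tau},\qquad\frac1{\tau^2}\le\mu\le\frac{Ce^{4\sqrt n}}{\ell^2\tau^2}. \tag{4.5}$$

*Step 3: the initial state.* Set
$$\eta_K=-\epsilon^{1/2}g_KP_Kh_i,\qquad\psi=\sum_K\Psi_K\eta_K,\qquad\psi_0=\sum_K\zeta_K\otimes\eta_K .$$
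The slabs are disjoint, so $\|\psi_0\|\le\Theta$, $\|\psi-\psi_0\|\le C\tau\Theta$ and $\|\psi\|\le C\Theta$. By construction, $\psi\perp\mathcal V$, $\psi\perp\xi$ and $\chi\psi=\psi$.

Let $\tilde g(x)=g(x',r_K)$ on $D_K$. The $L^2$ norm of $g-\tilde g$ over the union of the slabs is at most $Cw\|\xi\|_{H^2}\le C\tau$. With $v$ and $\theta$ from Lemma 4.4,
$$(\mu(\mu+A)^{-1}\xi,\psi)=(\tilde g\theta,\psi_0)+((g-\tilde g)\theta,\psi_0)+(g\theta,\psi-\psi_0)+(\chi v-g\theta,\psi).$$
Since $\mu^{-1/2}\le\tau$, each of the last three terms is at most $C\Lambda\tau\mu^{-1/2}\Theta$ in absolute value.

On each slab we have $\theta=-\theta_1(2k)^{-1/2}h_i$. By (4.4) and (4.5), the first term therefore satisfies
$$(\tilde g\theta,\psi_0)\ge2^{1-d}\,\theta_1(2k\epsilon)^{-1/2}\Theta^2\ge c\,\tau^{1/2}\Lambda^{-1}e^{-7\sqrt n}\mu^{-1/2}\Theta .$$

*Step 4: conclusion.* The last term in Lemma 4.1 is at most $C\tau\mu^{-1/2}\Theta$. That lemma thus gives
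$$C\mu^{1/2}(X(t)\psi,\psi)^{1/2}\ge\big(c\,\tau^{1/2}\Lambda^{-1}e^{-7\sqrt n}-C\Lambda\tau\big)\mu^{-1/2}\Theta .$$
The ratio of the second term in the bracket to the first is a constant times $c_*^{1/2}$. We fix $c_*$ so that this ratio is at most $1/2$. Then $\psi\neq0$, and (4.5) yields
$$\frac{(X(t)\psi,\psi)}{\|\psi\|^2}\ge c\,\mu^{-2}\tau\Lambda^{-2}e^{-14\sqrt n}\ge c\,\ell^4\tau^5\Lambda^{-2}e^{-22\sqrt n}.$$
Inserting the value of $\tau$ proves the claim. ∎

Three choices of laminate now give the main theorem.

**Theorem 4.6.** *Let Assumption 2.1 hold and let $t\in(0,T]$. There is an $H_0>0$, independent of $\alpha$, such that the following statements hold for $H\le H_0$. In each of them, one coefficient serves for all $m\ge1$.*

*(i) If $d\in\{2,3\}$ and $0<\alpha\le1/4$, there is a $\kappa\in\mathcal K_\alpha$ with*
$$\mathcal E_m(\kappa,t)\ge c\,e^{-C\sqrt m}\min\{1,H^2/\alpha\}^2 .$$

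*(ii) If $d\in\{1,2,3\}$, there is a scalar $\kappa$ with values in $\{1/2,1\}$ such that*
$$\mathcal E_m(\kappa,t)\ge c\,e^{-C\sqrt m}H^4.$$

*(iii) If $d\in\{1,2,3\}$, there is a scalar $\kappa$ with values in $\{1/2,1\}$, independent of $H$ and of the mesh, such that*
$$\mathcal E_m(\kappa,t)\ge c\,e^{-C\sqrt m}H^4(\log H^{-1})^{-44}.$$

*Proof.* By (4.1), it suffices to verify the hypotheses of Proposition 4.5. Since $0\ne\xi\in H_0^1$, there is an open set $\omega\Subset\Omega$ on which neither $\partial_1\xi$ nor $\partial_d\xi$ vanishes identically. For (i) and (ii), we take $\iota=\iota_\epsilon$ and a fixed $\chi$ that equals one near $\overline\omega$.

(i) Take $H_0\le1/2$. If $\alpha<H^2$, we replace $\alpha$ by $H^2$, which shrinks $\mathcal K_\alpha$ and leaves $\ell$ unchanged. Let
$$\nu=\pm\tfrac12e_1+\sqrt\alpha\,e_d,\qquad M=\nu\nu^T .$$
This matrix is admissible in (4.2). By the parallelogram law, one of the signs gives $\|\nu\cdot\nabla\xi\|_{L^2(\omega)}\ge\frac12\|\partial_1\xi\|_{L^2(\omega)}$. Thus $\Lambda$ can be chosen independently of $\alpha$ and $H$.

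(ii) Take $\alpha=1/2$ and $M=I/2$, so that $\nu=e_d/\sqrt2$. Again $\Lambda$ is a constant.

(iii) Keep $\alpha$ and $M$ from (ii). Since $\partial_d\xi\in H^1$, its traces on the hyperplanes $x_d=r$ depend continuously on $r$, locally in $L^2$. Hence there is a box $\omega'\times I_0\Subset\Omega$ with $\|\partial_d\xi(\cdot,r)\|_{L^2(\omega')}\ge c$ for all $r\in I_0$.

Choose disjoint open intervals $I_l\subset I_0$ of length $|I_0|/(2l^2)$, $l\ge1$. Let $\iota=\iota_{2^{-l}}$ on $I_l$, and $\iota=0$ elsewhere. Given $H$, write $\epsilon=2^{-l}$, and let $\omega$ be the product of $\omega'$ and the middle third of $I_l$. Take $\chi$ supported in $\{x_d\in I_l\}$ and equal to one within distance $cl^{-2}$ of $\omega$. For small $H$, all hypotheses hold with $\Lambda=Cl^2\le C\log^2H^{-1}$. ∎

**Remark 4.7.** By (iii), an error $O(H^{4+\delta})$ with $\delta>0$ requires $m\ge c\delta^2\log^2H^{-1}$ for small $H$. By (i), a small tolerance $\mathrm{tol}$ can be met for all contrasts only if $m\ge c\log^2(1/\mathrm{tol})$, however fine the mesh is.

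**Remark 4.8.** The barrier is caused by the coefficient. Suppose that $\kappa=I$, that $\Omega$ is a cube, and that there are finitely many outputs with $\mathcal C^*Z\subset C_c^\infty(\Omega)$. Then (2.1) shows that $X(t)$ maps $L^2$ boundedly into every $H^k$. Polynomials of sufficiently high degree therefore approximate it to any order.

### 4.3. The third-order barrier

In LOD, the sources inside the elements come from a space that does not depend on $\kappa$. This costs one order, whatever that space is.

**Theorem 4.9.** *Let Assumption 2.1 hold and let $t\in(0,T]$. Let $W$ be a space of distributions on $\Omega$ of dimension at most $N$, where $N\ge H^{-d}$. There is a scalar $\kappa$ with values in $\{1/2,3/4,1\}$ such that*
$$\|X(t)-Y\|\ge cN^{-3/d}$$
*for every $Y\in\mathcal L(L^2)$ with range in $\mathcal V(\kappa,W)$. The constant does not depend on $W$ or $N$.*

*Proof.* For $\kappa\in\mathcal K_{1/2}$, let $g=\mathcal C^*\mathcal C\xi-AX(t)\xi$. Note that $\mathcal C\xi\ne0$, because $(\mathcal C\xi,z_0)=\|\xi\|^2$. Lemma 2.2 gives, uniformly in $\kappa$,
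$$\|\nabla g\|+\|Ag\|\le C,\qquad(g,\xi)\ge c_0:=\tfrac12\|\mathcal C\xi\|^2>0 .$$
The extension of $\xi$ by zero is continuous, since $d\le3$. Thus $\Xi(x)=-\int_{-\infty}^{x_1}\xi(r,x_2,\dots,x_d)\,\mathrm dr$ is bounded and uniformly continuous, and $(\partial_1g,\Xi)=(g,\xi)\ge c_0$.

Now let $\epsilon=\delta N^{-1/d}\le\delta H$. Consider the open cubes $Q$ of the grid of side $\epsilon$ that lie inside an element. Let $x_Q$ be the center of $Q$, and let $Q'$ be the concentric cube of side $(1-\eta)\epsilon$. The cubes $Q'$ cover $\Omega$ except for a set of measure at most $C(\eta+\delta)$. We can therefore fix $\eta>0$ so that, for all small $\delta$ and all $\kappa\in\mathcal K_{1/2}$,
$$\sum_Q\Xi(x_Q)\int_{Q'}\partial_1g\ge c_0/2 . \tag{4.6}$$

Choose $\phi\in C_c^\infty((-\frac12,\frac12)^d)$ that equals $x_1$ near the closed centered cube of side $1-\eta$. For a vector $b=(b_Q)$, put
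$$\phi_b=\sum_Qb_Q\,\epsilon\,\phi\Big(\frac{\cdot-x_Q}{\epsilon}\Big),\qquad|b|^2=\epsilon^d\sum_Qb_Q^2 .$$
By scaling,
$$\epsilon^{-1}\|\phi_b\|+\|\nabla\phi_b\|+\epsilon^3\|\Delta^2\phi_b\|\le C|b|.$$

Let $P$ be the orthogonal projection onto those $b$ for which $\Delta\phi_b$ is annihilated by $W$ and by $\mathcal C^*\mathcal C\xi$. It does not depend on $\kappa$, and $\operatorname{tr}(I-P)\le N+1$. Let $b^0_Q=\sigma_Q\Xi(x_Q)$, with independent uniform signs $\sigma_Q$. Then
$$\mathbb E\,|b^0-Pb^0|^2\le\epsilon^d(N+1)\|\Xi\|_\infty^2\le C\delta^d .$$
Fix signs for which $|b^0-Pb^0|^2\le C\delta^d$, put $b=Pb^0$, and define
$$\kappa=\tfrac34+\tfrac14\sum_Q\sigma_Q1_{Q'} .$$

Since $\nabla\phi_{b^0}=b_Q^0e_1$ on $Q'$ and $\sigma_Q^2=1$, we have
$$(Ag,\phi_{b^0})=\tfrac34(\nabla g,\nabla\phi_{b^0})+\tfrac14\sum_Q\Xi(x_Q)\int_{Q'}\partial_1g .$$
The left-hand side is $O(\epsilon)$. By (4.6), once $\delta$ is fixed sufficiently small,
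$$|(g,\Delta\phi_b)|=|(\nabla g,\nabla\phi_b)|\ge c_0/6-C\delta-C\delta^{d/2}\ge c_0/12 .$$

The function $\Delta\phi_b$ is smooth and compactly supported in the sets $Q\setminus\overline{Q'}$, where $\kappa=3/4$. It therefore belongs to $\mathcal D(A)$. The function $\psi=A\Delta\phi_b=-\frac34\Delta^2\phi_b$ satisfies $\|\psi\|\le C\epsilon^{-3}$, and it is orthogonal to $\mathcal V(\kappa,W)$ by the choice of $b$. Consequently,
$$\|X(t)-Y\|\,\|\xi\|\,\|\psi\|\ge|(AX(t)\xi,\Delta\phi_b)|=|(g,\Delta\phi_b)|\ge c_0/12,$$
and so $\|X(t)-Y\|\ge c\epsilon^3$. ∎

For piecewise polynomials of degree $p\ge1$, we may take $N=C(p/H)^d$. The worst-case error is thus at least $c(H/p)^3$. The case $p=1$ contains the method of [14], with any patch size.

## 5. Upper error bounds

### 5.1. Preliminaries

Fix $j\in\{1,2\}$. Let $P$ and $R$ be the $L^2$-orthogonal and the $a$-orthogonal projection onto the space $V^{(j)}$ in (3.1). For $j=1$, the gain from regular sources in the next lemma goes back to [16].

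**Lemma 5.1.** *If $H\le\sqrt\alpha$, then*
$$\|v-Rv\|\le C\ell^k|v|_k\quad(k=1,\dots,2j+1),\qquad\|(I-R)A^{-1}\mathcal C^*\|\le C\ell^4 .$$

*Proof.* Let $\Pi$ be the $L^2$-projection onto $V_H$. For $\phi\in V$ we have $\|\phi-\Pi\phi\|\le CH\|\nabla\phi\|\le C\ell|\phi|_1$. If $\phi\perp V_H$, this gives $\|\phi\|\le C\ell|\phi|_1$. Together with $|\phi|_1\le\|\phi\|^{2/3}|\phi|_3^{1/3}$, it also gives $\|\phi\|\le C\ell^3|\phi|_3$.

For $1\le i\le j$ and $f\in L^2$, duality now shows that
$$\inf_{\rho\in V_H}|A^{-i}(f-\rho)|_1=\sup_{\phi\perp V_H,\ |\phi|_{2i-1}\le1}(f,\phi)\le C\ell^{2i-1}\|f-\Pi f\| .$$
The case $i=1$ and the Aubin–Nitsche argument give $\|v-Rv\|\le C\ell|v-Rv|_1$. This proves the case $k=1$, and it implies
$$\|(I-R)A^{-i}f\|\le C\ell^{2i}\|f-\Pi f\|.$$
The other claims follow by bounding $\|f-\Pi f\|$ by $\|f\|$, by $C\ell|f|_1$, or by $CH^2\|f\|_{H^2}$ for $f\in H^2\cap H_0^1$, and noting that $H\le\ell$. ∎

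### 5.2. Error analysis

Let $A_H$ be the operator induced by $a$ on $V^{(j)}$, and let $E_H(t)=e^{-tA_H}P$. The Galerkin approximation $Y_j$ of (1.1), extended by zero on the orthogonal complement of $V^{(j)}$, solves (2.2) with $E_H$ in place of $E$. It satisfies $0\le Y_j\le T\|\mathcal C\|^2$.

We compare the two integral equations as in [14]. An additional integration by parts in time is needed to handle the initial layer.

**Theorem 5.2.** *Let Assumption 2.1 hold and let $\kappa\in\mathcal K_\alpha$. For $t\in(0,T]$,*
$$\|X(t)-Y_1(t)\|\le C\ell^3,\qquad\|X(t)-Y_2(t)\|\le C\Big(\ell^4+\frac{\ell^5}{t+\ell^2}\Big).$$

*Proof.* We may assume that $\ell<1$. For $|\arg z|\le3\pi/4$, put
$$\widehat D(z)=(z+A)^{-1}-(z+A_H)^{-1}P=\big(I-z(z+A_H)^{-1}P\big)(I-R)(z+A)^{-1},$$
where the second equality follows from $A_HR=PA$. The first factor is uniformly bounded. Moreover, $|(z+A)^{-1}v|_{k+r}\le C|z|^{r/2-1}|v|_k$ for $0\le r\le2$. Lemmas 2.2 and 5.1 thus give
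$$\|\widehat D(z)\mathcal C^*\|\le C\min\{\ell|z|^{-1},\ell^3\},\qquad\|\widehat D(z)X(s)\|\le C\ell^{2+j}|z|^{(j-3)/2}.$$
If $j=2$, we also write $(z+A)^{-1}=A^{-1}-zA^{-1}(z+A)^{-1}$. We apply the last bound of Lemma 5.1 to the first term and the case $k=5$ to the second, and obtain
$$\|\widehat D(z)\mathcal C^*\|\le C(\ell^4+\ell^5|z|).$$

Let $D=E-E_H$ and $F(s)=\int_0^sD(r)\mathcal C^*\,\mathrm dr$. Their Laplace transforms are $\widehat D(z)$ and $z^{-1}\widehat D(z)\mathcal C^*$. To evaluate them at a time $s$, we invert along the arc $|z|=1/s$ joined to the rays $\arg z=\pm3\pi/4$, as in [20]. For $0<r,s\le T$, this yields
$$\|F(s)\|\le C\min\{\ell s,\ \ell^{2+j}+\ell^5s^{-1}\},\qquad\|D(r)X(s)\|\le C\ell^{2+j}r^{-1/2}. \tag{5.1}$$
In particular, $\|F(t)\|\le Cb(t)$, where $b(t)=\ell^{2+j}+\ell^5/(t+\ell^2)$.

Now subtract the two integral equations. The difference of the terms containing $\mathcal C^*\mathcal C$ consists of two integrals. Up to taking an adjoint, both have the form
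$$\int_0^tD(s)\mathcal C^*G(s)\,\mathrm ds=F(t)G(t)-\int_0^tF(s)\dot G(s)\,\mathrm ds,$$
with $G=\mathcal CE$ or $G=\mathcal CE_H$. In both cases, $\|\dot G(s)\|\le C(s^{-1/2}+\ell s^{-1})$. For $G=\mathcal CE_H$, this follows from $P\mathcal C^*=R\mathcal C^*+P(I-R)\mathcal C^*$ and Lemma 5.1.

By (5.1), the part of the last integral where $s\le\ell^2$ is at most $C\ell^4$. The part where $s>\ell^2$, if there is one, is at most
$$C\int_{\ell^2}^t(\ell^{2+j}+\ell^5s^{-1})s^{-1/2}\,\mathrm ds\le C\ell^{2+j}.$$

With $S=\mathcal B\mathcal B^*$, the difference of the quadratic integrands is
$$DXSXE+E_HXSXD+E_H(XSX-Y_jSY_j)E_H .$$
By (5.1) and self-adjointness, the first two terms integrate to at most $C\ell^{2+j}$. Altogether,
$$\|X(t)-Y_j(t)\|\le Cb(t)+C\int_0^t\|X(s)-Y_j(s)\|\,\mathrm ds .$$
Since $\int_0^Tb\le C\ell^{2+j}$, Grönwall's lemma bounds the error by $Cb(t)$. For $j=1$ we have $b(t)\le2\ell^3$. ∎

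It remains to match the dependence on $m$. Root-exponential decay of the singular values of $X(t)$ was derived from analyticity in time by Stillfjord [19], following [8]. We apply the same idea to the part of $X(t)$ that $V^{(2)}$ misses, which preserves the factor $\ell^4$.

**Theorem 5.3.** *Let Assumption 2.1 hold, with $\dim Z<\infty$, and let $t\in(0,T]$. For all $\kappa\in\mathcal K_\alpha$ and $m\ge2(d+1)$,*
$$\mathcal E_m(\kappa,t)\le Ce^{-c\sqrt m}\ell^4 .$$

*Proof.* Let $P'$ be the $L^2$-projection onto $\mathcal V'=V^{(2)}+A^{-1}\mathcal C^*Z$, and let
$$\Phi(s)=(I-P')\int_0^sE(r)\mathcal C^*\,\mathrm dr=-(I-P')A^{-1}E(s)\mathcal C^* .$$
By (2.1),
$$(I-P')X(t)f=\Phi(t)y(t)-\int_0^t\Phi(s)\dot y(s)\,\mathrm ds. \tag{5.2}$$
The function $\Phi$ is holomorphic for $\operatorname{Re}s>0$. If also $|s|\le3T$, then
$$\|\Phi(s)\|\le C\min\{\ell|s|,\ \ell^5/\operatorname{Re}s\}.$$
For $\ell<1$, this is Lemma 5.1 with $k=1$ and $k=5$, applied to the two formulas for $\Phi$. For $\ell=1$, it follows from $\|\Phi(s)\|\le C|s|$.

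For $i\in\mathbb Z$ with $r_i=2^i\ell^2<t$, let $I_i=[r_i,2r_i]\cap[0,t]$. On the disc with center $3r_i/2$ and radius $r_i$, we have $\|\Phi\|\le C\ell^32^{-|i|}$. By Lemma 2.2, $\int_{I_i}\|\dot y\|\le C\ell2^{i/2}\|f\|$. The interval $I_i$ thus contributes at most $C\ell^42^{-|i|/2}\|f\|$ to (5.2).

Let $k\ge1$. For $|i|<k$, take the Taylor polynomial of $\Phi$ of degree $k-1$ at $3r_i/2$. By Cauchy's estimate, its error on $I_i$ is at most $C2^{-k}\ell^32^{-|i|}$. Enlarge $\mathcal V'$ by the ranges of these Taylor coefficients and of $\Phi(t)$. The resulting space has local complexity at most $2(d+1)+4k^2\dim Z$, and the $L^2$-projection $P''$ onto it satisfies
$$\|X(t)-P''X(t)\|\le C\ell^42^{-k/2}.$$
We take the largest $k$ that $m$ allows. If $m$ does not allow $k=1$, we use Theorem 5.2 instead. ∎

Theorems 4.6(i) and 5.3 together prove (1.2).

## 6. Generalizations and future work

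### 6.1. Terminal costs and algebraic Riccati equations

Proposition 4.5 is a lower bound for an optimal cost. This cost can only grow if a nonnegative terminal cost is added or the horizon is made infinite. Theorem 4.6 therefore also holds for every bounded self-adjoint $X(0)\ge0$, and for the solution of the algebraic Riccati equation that represents the infinite-horizon cost.

### 6.2. Localization and fine-scale discretization

The lower bounds include localized spaces, but Theorem 5.2 is proved only for the non-localized spaces (3.1). A practical fourth-order method would need a localized basis of $V^{(2)}$, for which the corrections of [9] are a natural starting point. We have not analyzed the effect of a finite fine mesh. Theorem 5.3 is a statement about best approximation, and its spaces depend on $\mathcal C$ and $t$.

### 6.3. Constants and other norms

We have not optimized the constants in the exponents of (1.2), and they do not match. The bound that is uniform in the contrast uses an anisotropic coefficient, as the setting of [14] permits. We do not know whether scalar coefficients give the same power of $\alpha$. The corresponding barriers in the energy operator norm also remain to be determined.
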